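# Myopic Pricing with Offline Data: Price Traps and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far offline data can replace active exploration in dynamic pricing. Bu, Simchi-Levi and Xu showed that the myopic least-squares policy attains their optimal regret when the $n$ historical prices are sufficiently dispersed and their average is detectably suboptimal. We first prove a converse in their model. When $n$ is polynomially larger than the horizon $T$ and the dispersion is below their threshold, the myopic regret is $\Omega(T\delta^2e^{-Cn\sigma^2\delta^2})$. Here $\sigma$ is the standard deviation of the historical prices, and $\delta$ is the distance from their average to the optimal price.

We then construct a model with $k$ customer features and a single historical price, and determine the exponent of the myopic regret for every $k\ge2$. Up to a factor $T^{o(1)}$, the regret is $\min\{T,n^{2/3}\}$ with two features and $\min\{T,n^{1/3}\}$ with three. Thus *more unbiased offline data make the policy polynomially worse*. With four or more features, the regret is polylogarithmic in $T$ for all $n\ge T$. With five or more, the policy attains the inverse-square law $\widetilde O(\sqrt T\wedge\delta^{-2})$ without dispersion or exploration.

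**Key words:** dynamic pricing, offline data, myopic policy, incomplete learning, critical dimension

## 1. Introduction

A seller who does not know her demand curve can experiment with prices, or she can always charge the price that looks best under her current estimate. The second approach, called *myopic* pricing, is simple to run, but it can settle on a wrong price. One may hope that a large historical data set removes this risk.

Bu, Simchi-Levi and Xu (2022), hereafter BSX, characterized the value of such data to a seller who explores optimally. They also gave a sufficient condition under which a myopic seller does equally well. In this paper, we show how far that condition can be relaxed, both in their model and in the presence of customer features.

### 1.1. The Model: Myopic Pricing with Offline Data

**Setting without features.** In the model of BSX, the demand in period $t$ is $D_t=\alpha^*+\beta^*p_t+\varepsilon_t$. The parameter $\theta^*=(\alpha^*,\beta^*)$ lies in a known rectangle $\Theta^\dagger$, and the optimal price $p^*=-\alpha^*/(2\beta^*)$ is interior to the price range. The seller has $n$ independent offline observations at fixed prices with mean $\bar p$ and variance $\sigma^2$. The generalized distance is $\delta=|\bar p-p^*|$. Throughout this paper, the noise is i.i.d. $N(0,R^2)$.

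Their myopic policy minimizes the sum of all offline and online squared errors plus $\lambda|\theta|^2$, and charges the price that is optimal for the minimizer. The initial estimate is restricted to $\Theta^\dagger$. Later estimates must also lie within distance $w_0\ge R\sqrt{\log T}$ of the initial one, in the norm of the regularized offline Gram matrix.

**Setting with features.** Let $k\ge2$. In period $t$ the seller observes a feature vector $x_t$, drawn independently and uniformly from the unit sphere of $\mathbb R^k$. She charges $p_t\in[\frac12,\frac32]$ and observes
$$D_t=2-p_t+\alpha^\top x_t+(\beta^\top x_t)p_t+\varepsilon_t .$$
The average demand curve $2-p$ is known, and $\alpha,\beta\in\mathbb R^k$ are unknown. The offline data consist of $n\ge T$ observations at the best uniform price $\hat p=1$. Their features are fixed unit vectors with $\sum_i\hat x_i\hat x_i^\top\succeq\frac n{2k}I$.

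With $v_t=p_t-1$, $\gamma=\alpha+\beta$ and $g=\alpha+2\beta$, the model becomes
$$D_t=(1-v_t)(1+\gamma^\top x_t)+v_t\,g^\top x_t+\varepsilon_t. \tag{1}$$
At the historical price, the mean demand is $1+\gamma^\top x$ and the marginal revenue is $g^\top x$. We assume $|\gamma|\le\frac18$ and $|g|\le\frac14$. The optimal deviation from the historical price is
$$v^*(x)=\phi\Big(\frac{g^\top x}{1+\gamma^\top x}\Big),\qquad \phi(r)=\begin{cases}\dfrac r{2(1-r)},&r\le\frac12,\\[4pt] \frac12,&r>\frac12.\end{cases}$$
The generalized distance is now $\delta=|g|$, since $\mathbb E[v^*(x)^2]\asymp|g|^2$.

The myopic policy computes $(\hat g_t,\hat\gamma_t)$ by minimizing all squared errors through period $t$ plus $\lambda|g-g_0|^2$. Here $\lambda>0$ is a constant and $g_0\ne0$ is an initial guess. It then maximizes the estimated revenue at $x_{t+1}$.

**Performance metric.** We write $\mathrm{Reg}(T)$ for the expected revenue that the myopic policy loses over $T$ periods against a seller who knows the parameters. Since revenue is quadratic in the price,
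$$\mathrm{Reg}(T)\asymp\sum_{t\le T}\mathbb E\big[(v_t-v^*(x_t))^2\big].$$

The first setting also has the form (1), with $k=1$, $x_t\equiv1$ and $\gamma=0$. To see this, measure prices in units of $\bar p$ and demands in units of $\alpha^*+\beta^*\bar p$.

### 1.2. Research Question, Observations and Challenges

Outside a corner case, BSX show that the optimal regret is $\widetilde\Theta\big(\sqrt T\wedge\frac T{n\sigma^2+(n\wedge T)\delta^2}\big)$. In this formula, a large $\delta$ can substitute for a large $\sigma$. Their Proposition 1, which covers the myopic policy, asks for more. It assumes that $n\sigma^2\ge\sqrt T$ and that $\bar p$ is well outside the offline confidence interval for $p^*$. We therefore ask: *does a myopic seller need dispersed offline data?*

The danger is that the estimate makes the historical price look optimal. The seller then charges nearly that price and learns almost nothing new. We call this state the *trap*. In (1) it is the state $\hat g=0$, and it exists for every $k$.

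The existence of the trap does not decide the question. One must determine whether the estimates are attracted to it, and for how long they stay. This is difficult because the fluctuations of the estimate vanish near the trap, and their shape depends on an adaptively generated Gram matrix.

### 1.3. Main Results and Technical Highlights

**Setting without features.** Theorem 1 gives the lower bound $\Omega(T\delta^2e^{-Cn\sigma^2\delta^2})$. Self-exploration therefore requires the *product* $n\sigma^2\delta^2$ to be large. The theorem recovers the scales of both hypotheses in Proposition 1 of BSX.

**Setting with features.** For $k=2,3$, Theorem 2 proves that the regret is $\Omega(T\wedge n^s)$ for every $s<(4-k)/3$. Theorem 3 matches this exponent and gives polylogarithmic regret for $k=4$. For $k\ge5$, it gives $\widetilde O(\sqrt T\wedge\delta^{-2})$ uniformly in $\delta$. Table 1 summarizes the rates.

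**Methodology.** We reduce least squares near the trap to a multiplicative random walk with an additive perturbation of order $1/n$. The exponent $(4-k)/3$ is the power at which the second-order drift of this walk vanishes. A fourth-order term has the sign needed for the upper bound, and it also settles the borderline case $k=4$.

### 1.4. Key Insights: Critical Dimension and Harmful Data

First, self-exploration has a *critical dimension*. The trap attracts the estimates when $k\le3$ and repels them when $k\ge4$, although the policy and the price dispersion are the same.

Second, below the critical dimension, offline data can be *harmful*. Revisions of the estimated demand at the historical price are what release the seller from the trap, and a larger data set makes these revisions smaller. With two features, raising $n$ from $T$ to $T^2$ raises the regret from $T^{2/3+o(1)}$ to $\Theta(T)$.

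**Table 1.** Regret with a single historical price ($n\ge T$, fixed $\delta>0$, $\gamma=0$, $\lambda$ a sufficiently large constant)

| number of features | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| myopic policy | $(T\wedge n^{2/3})\,T^{o(1)}$ | $(T\wedge n^{1/3})\,T^{o(1)}$ | $(\log T)^{O(1)}$ |
| with exploration | $O(\log^2T)$ | $O(\log^2T)$ | $O(\log^2T)$ |

### 1.5. Structure and Notations

Section 2 reviews the literature, §3 and §4 treat the two settings, and §5 concludes. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm, and we set $\|y\|_G^2=y^\top Gy$. Also, $a\wedge b=\min\{a,b\}$, and $\asymp$ denotes equality up to constant factors. The positive constants $c,C$ may change between lines and never depend on $T$ or $n$. The operator $\mathbb E_t$ conditions on the history through period $t$. In one-step calculations we omit $t$ and mark the next state by a prime.

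## 2. Related Literature

### 2.1. Dynamic Pricing and Incomplete Learning

Lai and Robbins (1982), Harrison et al. (2012) and den Boer and Zwart (2014) show that myopic policies can fail to learn. Keskin and Zeevi (2014) obtain optimal rates by enforcing price variation.

The closest negative result is that of Keskin and Zeevi (2018). For one unknown sensitivity parameter, they prove that certainty-equivalent estimates converge with positive probability to an uninformative point. This is the mechanism behind our Theorem 1, which quantifies it in terms of finite offline data. The dependence on dimension and the exponents in §4 are, to our knowledge, new.

Ban and Keskin (2021) study feature-dependent price sensitivity, and Zhang et al. (2025) extend the results of BSX to such models. Their policies explore actively.

### 2.2. Greedy Bandit Algorithms and Random Walks

Qiang and Bayati (2016) and Bastani et al. (2021) show that diverse covariates can make greedy policies effective. In those models, diversity supplies information at a steady rate. In ours, the information about $g$ vanishes at the trap for every $k$.

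Banihashem et al. (2023) give lower bounds on the failure probability of greedy play after a warm start in multi-armed bandits. Slivkins et al. (2025) prove that, for finite model classes, the greedy algorithm can fail exactly when there is a *decoy*. This is a wrong model that agrees with the truth on its own optimal policy, which is suboptimal for the truth. Their extension to infinite classes requires a margin. In our continuous model, $g=0$ is a decoy in every dimension, so Theorem 3 shows that the finite criterion does not extend unchanged.

We borrow the use of powers and logarithms of the norm as potential functions from Lamperti (1960). Comparing total with radial variance to decide recurrence appears in Peres et al. (2013) and Georgiou et al. (2016). The role of a critical moment in perturbed multiplicative recursions goes back to Kesten (1973). We prove the estimates we need directly.

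## 3. Pricing without Features

### 3.1. Lower Bound on Regret

**Theorem 1.** *Fix $\theta^*$ in the interior of $\Theta^\dagger$ and $\nu>1$. There are positive constants $K_1,C,\delta_0,m_0,T_0$ such that, whenever*
$$T\ge T_0,\qquad n\ge T^\nu,\qquad T^{-1/4}\le\delta\le\delta_0,\qquad m_0\le n\sigma^2\le\sqrt T,$$
*the myopic policy of BSX satisfies*
$$\mathrm{Reg}(T)\ge K_1\,T\delta^2\exp(-Cn\sigma^2\delta^2).$$

The proof uses two lemmas about model (1), which also serve in §4. Write the regularized Gram matrix for $(g,\gamma)$ as $G=\begin{pmatrix}V&F\\F&A\end{pmatrix}$. Its blocks evolve as
$$V'=V+v^2xx^\top,\qquad F'=F+v(1-v)xx^\top,\qquad A'=A+(1-v)^2xx^\top .$$
Define
$$B=FA^{-1},\qquad S=V-FA^{-1}F,\qquad M=S\hat g,\qquad W=F(\hat g-g)+A(\hat\gamma-\gamma).$$

**Lemma 1.** *Let*
$$z=vx-(1-v)Bx,\qquad \omega=\frac1{1+(1-v)^2x^\top A^{-1}x},\qquad \mu=z^\top g-(1-v)x^\top A^{-1}W.$$
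*Then*
$$S'=S+\omega zz^\top,\qquad M'=M+\omega z(\varepsilon+\mu),\qquad W'=W+(1-v)x\varepsilon .$$

Near the trap, $v\approx\frac12x^\top S^{-1}M$. The step of $M$ is therefore proportional to $M$, apart from the term $Bx$, which is of order $1/n$. The next lemma shows that for $k\le3$ such a walk stays near zero for a polynomially long time.

**Lemma 2.** *Let $k\le3$, $0<s<(4-k)/3$ and $L\ge1$. For every sufficiently small $\eta>0$ there is $\eta_1>0$ with the following property. Suppose*
$$R\in[1/L,L],\qquad 0<|g|\le1,\qquad |\gamma|\le\eta,\qquad 1/\eta_1\le J\le\sqrt{\eta_1n},$$
*and put $r=\eta(\sqrt J\wedge|g|^{-1})$. Suppose the current state satisfies*
$$A\succeq\tfrac nLI,\qquad \|S-JI\|\le\eta J,\qquad |F|\le LJ,\qquad |W|\le L\sqrt n,\qquad |M|\le\eta_1r. \tag{2}$$
*Then, with conditional probability at least $\frac12$, the following hold over the next $\lfloor\eta_1n^s\rfloor$ periods:*
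$$\sum_tv_t^2\le\eta|g|^{-2},\qquad |\hat g_t|\le2/\sqrt J,\qquad |\hat\gamma_t-\gamma|\le C/\sqrt n .$$

To prove Theorem 1, we show that the offline data produce a state satisfying (2) with probability at least $ce^{-Cn\sigma^2\delta^2}$. The details are in Appendix B.

### 3.2. Implications for Self-Exploration

In the range of Theorem 1, the optimal regret is $\widetilde O(\delta^{-2})$. If $n\sigma^2\delta^2=O(1)$, the myopic policy instead loses order $T\delta^2$, as much as a seller who charges $\bar p$ forever.

Taking $\delta^2=1/(n\sigma^2)$ gives regret $\Omega(T/(n\sigma^2))$. A guarantee of $\widetilde O(\sqrt T)$ for every location of the data therefore requires $n\sigma^2=\widetilde\Omega(\sqrt T)$. This is the first hypothesis of BSX.

For $\delta\asymp T^{-a}$ with $a<\frac14$, near-optimal regret requires $n\sigma^2\delta^2=\Omega(\log T)$. When $n$ is polynomial in $T$, this says that $\delta$ is at least of the order of the length of the offline confidence interval. This is the scale of their second hypothesis.

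## 4. Pricing with Features

### 4.1. Lower Bound on Regret

**Theorem 2.** *Let $k\in\{2,3\}$, $0<s<(4-k)/3$, $\lambda>0$ and $g_0\ne0$. There is $\gamma_0>0$ such that, for every instance with $g\ne0$ and $|\gamma|\le\gamma_0$, there are $K_2,T_0>0$ with*
$$\mathrm{Reg}(T)\ge K_2\,(T\wedge n^s)\qquad\text{for all }n\ge T\ge T_0 .$$

The theorem holds for every regularization weight and every initial guess, including the correct guess $g_0=g$. We prove it in Appendix C.1 by exhibiting an open set of short histories that lead to (2).

### 4.2. Regret Upper Bound

**Theorem 3.** *For each $k\ge2$ there are $\lambda_0,\gamma_0>0$, depending only on $k$ and $R$, such that the following hold for all $\lambda\ge\lambda_0$, $g_0\ne0$ and $n\ge T\ge2$.*

*(a) If $k\ge5$ and $|\gamma|\le\gamma_0$, then*
$$\mathrm{Reg}(T)\le K_3\,(\sqrt T\wedge\delta^{-2})\log^4T .$$

*(b) If $k\in\{2,3,4\}$, $\gamma=0$ and $\delta>0$, then*
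$$\mathrm{Reg}(T)\le K_4\,n^{(4-k)/3}\log^{12}T .$$

*The constant $K_3$ depends only on $(k,R,\lambda,g_0)$, and $K_4$ depends also on $\delta$.*

We outline the proof here and give the details in Appendix C.2. Once the prices have varied enough to show that $g\ne0$, the estimate does not return to the trap. It therefore suffices to bound the time needed to collect this variation. We do so with a potential function that increases on average whatever the shape of $S$.

For $k=2,3$ there is a further difficulty. Escape relies on the perturbation $B=FA^{-1}$, and the random matrix $F$ might be close to zero at the same time as $M$. We show that the pair $(M,F)$ is repelled from the origin, even though $M$ alone is attracted to it.

**Remark 1.** For $\delta\ge T^{-1/4}$, every policy has regret $\Omega(\delta^{-2})$ on one of the two instances $(\pm g,0)$. Part (a) is thus optimal up to logarithms in that range. For fixed $\delta>0$, a short exploration phase gives regret $O(\log^2T)$ for every $k\ge2$, so the loss in Theorem 2 is caused by myopia. Both facts are proved in Appendix C.3.

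### 4.3. Critical Dimension and Harmful Data

Combining Theorems 2 and 3 with the trivial bound $O(T)$ gives the exact exponent.

**Corollary 1.** *Fix $g\ne0$, $\gamma=0$ and $\lambda\ge\lambda_0$. If $k\in\{2,3\}$ and $n=\lceil T^\nu\rceil$ with $\nu\ge1$, then*
$$\lim_{T\to\infty}\frac{\log\mathrm{Reg}(T)}{\log T}=\min\Big\{1,\ \frac{(4-k)\nu}3\Big\}.$$
*If $k\ge4$, then $\mathrm{Reg}(T)=O(\log^{12}T)$ uniformly in $n\ge T$.*

The number four has a simple explanation. When $S\approx JI$ and $n$ is large, Lemma 1 reads
$$M'\approx M+\frac{\varepsilon}{2J}(M^\top x)x .$$
On the sphere, $\mathbb E[x_1^4]=3\,\mathbb E[x_1^2x_2^2]$ for two coordinates $x_1,x_2$. The step therefore has three times as much variance along $M$ as in each perpendicular direction. After a time change, $|M|$ behaves like the norm of a Brownian motion in dimension $d=1+(k-1)/3$. Such a motion reaches the origin exactly when $d<2$, that is, when $k<4$. Started at distance $1/n$, it escapes with probability about $n^{-(2-d)}$. The number of attempts needed is therefore about $n^{2-d}=n^{(4-k)/3}$.

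## 5. Conclusion

In the model of BSX, a myopic seller needs dispersed offline data at the scales that they identified. In our model with features, this need disappears at dimension four. Below that dimension, the regret grows polynomially with the size of the data set.

Our results assume Gaussian noise and $n\ge T$. The feature model has spherical features and a known average demand curve, and its upper bounds require a sufficiently large constant $\lambda$. The failure for $k\le3$ and the success for $k\ge5$ hold on open sets of instances. The matching upper bounds for $k\le4$ are proved only for $\gamma=0$. Finding the critical dimension for other feature distributions is a natural next question.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Ban GY, Keskin NB (2021) Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. *Management Science* 67.

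Banihashem K, Hajiaghayi M, Shin S, Slivkins A (2023) Bandit social learning under myopic behavior. *NeurIPS*.

Bastani H, Bayati M, Khosravi K (2021) Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.

Bu J, Simchi-Levi D, Xu Y (2022) Online pricing with offline data: Phase transition and inverse square law. *Management Science* 68. arXiv:1910.08693.

den Boer AV, Zwart B (2014) Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60.

Georgiou N, Menshikov MV, Mijatović A, Wade AR (2016) Anomalous recurrence properties of many-dimensional zero-drift random walks. *Advances in Applied Probability* 48(A).

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* 58.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62.

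Keskin NB, Zeevi A (2018) On incomplete learning and certainty-equivalence control. *Operations Research* 66:1136–1167.

Kesten H (1973) Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.

Lai TL, Robbins H (1982) Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3.

Lamperti J (1960) Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications* 1.

Peres Y, Popov S, Sousi P (2013) On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society* 44.

Qiang S, Bayati M (2016) Dynamic pricing with demand covariates. arXiv:1604.07463.

Slivkins A, Xu Y, Zuo S (2025) Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Zhang Y, Zhu R, Xie Q (2025) Contextual online pricing with (biased) offline data. arXiv:2507.02762.

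## Appendix A. Preliminaries

If $|\hat\gamma|\le\frac14$, the myopic price is $v=\phi\big(\hat g^\top x/(1+\hat\gamma^\top x)\big)$. The function $\phi$ is 2-Lipschitz and preserves sign. It also satisfies $|\phi(r)|\asymp|r|\wedge1$ and $|\phi(r)-r/2|\le r^2$. Hence $v$ has the sign of $\hat g^\top x$, and
$$|v|\asymp|\hat g^\top x|\wedge1,\qquad v=\tfrac12\hat g^\top x+O\big(|\hat g|(|\hat g|+|\hat\gamma|)\big),\qquad |v-v^*(x)|\le C(|\hat g-g|+|\hat\gamma-\gamma|). \tag{3}$$
For $k=1$ we use (3) only when $\hat g$ and $\hat\gamma$ are small, where the price range plays no role.

For $s\in(0,1]$ let $f_s(y)=(|y|^s-1)/s$, and let $f_0(y)=\log|y|$. For a unit vector $y$, let $P_j$ be the Taylor polynomial of degree $j$ of $\Delta\mapsto f_s(y+\Delta)$. Then $P_0=0$ and
$$P_2(\Delta)=y^\top\Delta+\tfrac12q(\Delta),\qquad q(\Delta)=|\Delta|^2-(2-s)(y^\top\Delta)^2 .$$
Below, $Z$ is a standard normal variable independent of $x$.

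**Lemma 3.** *Let $a,b$ be fixed vectors with $|a|+|b|\le\frac14$, and let $\Delta=aZ+b$. For $j\in\{0,2,4\}$,*
$$\big(\mathbb E[(f_s(y+\Delta)-P_j(\Delta))^2]\big)^{1/2}\le C(|a|+|b|)^{j+1}.$$

*Proof.* On the event $|aZ|\le\frac14$, this follows from Taylor's theorem. The complement has probability at most $2e^{-1/(32|a|^2)}$.

For all $w$ we have $|f_s(w)|\le|w|+\log_+(1/|w|)$. Moreover, $|y+\Delta|\ge|a|\,|Z-z_0|$ for some real $z_0$. Hence $f_s(y+\Delta)-P_j(\Delta)$ has $L^4$ norm $O(\log(1/|a|))$. The Cauchy–Schwarz inequality now bounds the contribution of the complement by $C|a|^{j+1}$. ∎

**Lemma 4.** *Let $y=(y_1,y_2)$ be a unit vector with $y_1\in\mathbb R^k$. For $u\in\mathbb R^k$, let $\Delta=Z\cdot((u^\top x)x,0)$. Then*
$$\mathbb E P_2(\Delta)=\frac1{2k}\Big[|u|^2-\frac{2-s}{k+2}\big(|u|^2|y_1|^2+2(u^\top y_1)^2\big)\Big]. \tag{4}$$
*For all sufficiently small $|u|$, uniformly in $y$:*

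*(i) if $k\ge5$ and $s=0$, then $\mathbb EP_4(\Delta)\ge c|u|^2$;*

*(ii) if $k\in\{2,3,4\}$ and $s=(4-k)/3$, then $\mathbb EP_4(\Delta)\ge c|u|^4$.*

*Proof.* Equation (4) follows from $\mathbb E[xx^\top]=I/k$ and
$$\mathbb E\big[(u^\top x)^2(w^\top x)^2\big]=\frac{|u|^2|w|^2+2(u^\top w)^2}{k(k+2)}. \tag{5}$$
Both identities also hold for $k=1$ and $x\equiv1$.

The odd moments of $Z$ vanish. Thus $\mathbb EP_4(\Delta)=|u|^2\Psi_2+|u|^4\Psi_4$, where $\Psi_2$ and $\Psi_4$ are continuous in $(y,u/|u|)$. In case (i), equation (4) gives $\Psi_2\ge\frac{k-4}{2k(k+2)}>0$, which suffices.

In case (ii), equation (4) gives $\Psi_2\ge0$, with equality only at $y=\pm(u/|u|,0)$. At such a point,
$$|y+\Delta|^2=1+(2e+e^2)X,\qquad e=\pm|u|Z,\qquad X=(u^\top x)^2/|u|^2 .$$
The moments of $X$ are $m_j=\prod_{i=0}^{j-1}\frac{2i+1}{k+2i}$. The coefficient of $e^4$ in $f_s$, averaged over $x$, is
$$\frac{s-2}8\Big[m_2+2(s-4)m_3+\frac{(s-4)(s-6)}3m_4\Big]=\frac{(k-1)(7k+62)}{54k(k+4)(k+6)}>0 .$$
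Therefore $\Psi_4\ge c$ on a neighborhood of the zero set of $\Psi_2$. Outside that neighborhood, $\Psi_2\ge c$ by compactness. This proves (ii). ∎

## Appendix B. Proofs of Statements in Section 3

### B.1. Proof of Lemma 1

At a candidate $(\tilde g,\tilde\gamma)$, the current objective equals, up to a constant,
$$\|\tilde g-\hat g\|_S^2+\|d\|_A^2,\qquad d=\tilde\gamma-\hat\gamma+A^{-1}F(\tilde g-\hat g).$$
By the definition of $W$, the residual of the new observation is
$$\varepsilon+\mu-z^\top\tilde g-(1-v)x^\top d .$$
Adding its square and minimizing over $d$ leaves
$$\|\tilde g-\hat g\|_S^2+\omega(\varepsilon+\mu-z^\top\tilde g)^2 .$$
The quadratic and linear coefficients give $S'$ and $M'$.

Finally, $W$ is the second block of $G(\hat g-g,\hat\gamma-\gamma)$. By the normal equations, this vector increases by $(vx,(1-v)x)\varepsilon$. ∎

### B.2. Proof of Lemma 2

Measure time from the current period, and let $N=\lfloor\eta_1n^s\rfloor$. The constants $c,C$ depend only on $(k,s,L)$, and $C_\eta$ may also depend on $\eta$. We choose $\eta$ first and $\eta_1$ afterwards.

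Let $\tau$ be the first $t\le N$ at which one of the conditions
$$|M_t|\le r,\qquad \sum_{j\le t}|v_j|\le rJ,\qquad |W_t|\le7L\sqrt n \tag{6}$$
fails. Set $\tau=N$ if none fails.

**Step 1.** We bound the state as long as (6) holds. Since $S$ increases,
$$|\hat g|\le2|M|/J\le2r/J\le2\eta/\sqrt J .$$
Since $r\ge\eta$, we have $|F|\le C_\eta rJ$. It follows that $|F||\hat g-g|\le C_\eta J\le\sqrt n$. The definition of $W$ then gives $|\hat\gamma-\gamma|\le C/\sqrt n\le\eta$. By (3),
$$|v|\le C|M|/J,\qquad \sum_jv_j^2\le Cr^2\le\tfrac\eta2\,(J\wedge|g|^{-2}).$$
The conclusions of the lemma therefore hold if (6) holds through time $N$.

We also have $S_0\preceq S\preceq V$ and $\|V_0-S_0\|\le L^3J^2/n$. Hence $\|S-JI\|\le2\eta J$. Finally, $|B|\le\eta\rho/J$ for a number $\rho=C_\eta rJ^2/n$, and $\rho\le C_\eta\eta_1r\le r$.

**Step 2.** We show that a power of $|M|$ decreases on average. Let $Y=(M,\rho)$ and $y=(y_1,y_2)=Y/|Y|$. By Step 1 and (3),
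$$z=\frac{(M^\top x)x}{2J}+O\Big(\frac{\eta|Y|}J\Big),\qquad |\mu|\le\frac{C|Y||g|}J+\frac C{\sqrt n}\le\frac{C\eta}J .$$
Write $\varepsilon=RZ$. Lemma 1 gives $Y'/|Y|=y+aZ+b$, where
$$a=((u^\top x)x,0)+O(\eta/J),\qquad u=\frac{Ry_1}{2J},\qquad b=O(\eta/J^2).$$
By Lemma 3 and (4),
$$\mathbb E_tf_s(Y'/|Y|)=\frac{R^2|y_1|^2}{8kJ^2}\Big(1-\frac{3(2-s)}{k+2}|y_1|^2\Big)+O\Big(\frac\eta{J^2}\Big).$$
The assumption on $s$ says that $3(2-s)>k+2$. Since $|y_1|^2=1-\rho^2/|Y|^2$, the right side is at most $J^{-2}(-c+C\rho^2/|Y|^2)$ for small $\eta$. Using $\rho\le|Y|$, we obtain
$$\mathbb E_t|Y'|^s\le|Y|^s-cJ^{-2}|Y|^s+CJ^{-2}\rho^s .$$

**Step 3.** Summing over $t<\tau$ gives
$$\mathbb E|Y_\tau|^s+cJ^{-2}\,\mathbb E\sum_{t<\tau}|Y_t|^s\le(\eta_1r+\rho)^s+CNJ^{-2}\rho^s\le C_\eta\eta_1^sr^s,$$
where we used $J^{2s-2}\le1$. By Markov's inequality, the first condition in (6) fails at $\tau$ with probability at most $C_\eta\eta_1^s$. The same bound holds for the second condition, because
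$$\mathbb E\sum_{j\le\tau}|v_j|\le\frac{Cr^{1-s}}J\,\mathbb E\sum_{t<\tau}|Y_t|^s\le C_\eta\eta_1^s\,rJ .$$
The stopped martingale $W_{t\wedge\tau}-W_0$ has second moment at most $\frac94L^2n$. The third condition therefore fails with probability at most $\frac1{16}$. For small $\eta_1$, the three probabilities sum to at most $\frac12$. ∎

### B.3. Proof of Theorem 1

Use the units of §1.1, and take $\delta_0$ small. Then $\gamma=0$, $|g|\asymp\delta$ and $|v^*|\asymp\delta$. The rescaled noise level, still denoted by $R$, is bounded above and below. The penalty is a quadratic with bounded coefficients.

The offline deviations $\hat v_i$ satisfy $\sum_i\hat v_i=0$ and $\sum_i\hat v_i^2=J$, where $J:=n\sigma^2/\bar p^2$. Our assumptions give $J^2/n\le CT^{1-\nu}$. We first analyze the unconstrained estimates.

**Step 1.** We bound from below the probability that (2) holds at time zero. The variables
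$$X_1=\sum_i\hat v_i\hat\varepsilon_i\sim N(0,R^2J),\qquad X_2=\sum_i\hat\varepsilon_i\sim N(0,R^2n)$$
are independent. We have $V_0=J+O(1)$, $F_0=-J+O(1)$ and $A_0=n+J+O(1)$. Hence $S_0=J+O(1)$ and $B_0=O(J/n)$. The normal equations give
$$M_0=S_0g+(1+B_0)X_1-B_0X_2+O(1),\qquad W_0=X_2-X_1+O(1),$$
where the $O(1)$ terms are deterministic.

If $|X_2|\le R\sqrt n$ and $|M_0|\le\sqrt J$, then $|X_1|\le CJ$ and $|W_0|\le C\sqrt n$. Choose $L$ accordingly, and fix $s\in(1/\nu,1)$. Take $\eta$ and $\eta_1$ from Lemma 2, and then take $m_0$ and $T_0$ large. With these choices, (2) holds on the event $\{|X_2|\le R\sqrt n,\ |M_0|\le\eta_1r\}$.

Given such an $X_2$, the variable $M_0$ is normal, with variance of order $J$ and mean $O(J|g|+1)$. The event therefore has probability at least
$$c\,\frac r{\sqrt J}\,e^{-CJg^2}\ge c'e^{-C'n\sigma^2\delta^2}.$$

**Step 2.** We apply Lemma 2, noting that $\eta_1n^s\ge T$ for large $T$. On its event, all estimates are within $O(\delta_0+m_0^{-1/2}+n^{-1/2})$ of $\theta^*$, so they lie in $\Theta^\dagger$. Their squared distance from the initial estimate, in the offline norm, is at most
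$$C\big(J|\hat g_t-\hat g_0|^2+n|\hat\gamma_t-\hat\gamma_0|^2\big)\le C'\le w_0^2 .$$
By induction, the constraints of BSX are inactive on this event, and their policy charges the same prices. Moreover,
$$\sum_{t\le T}(v_t-v^*)^2\ge\tfrac12T(v^*)^2-\eta|g|^{-2}\ge cT\delta^2,$$
because $T\delta^2\ge\delta^{-2}$ and $\eta$ is small. Multiplying by the probability of the event completes the proof. ∎

## Appendix C. Proofs of Statements in Section 4

### C.1. Proof of Theorem 2

Let $h=|g_0|/\sqrt k$. Choose an orthonormal basis $e_1,\dots,e_k$ in which every coordinate of $g_0$ equals $h$. Fix
$$L\ge\max\{2k,\ 3R,\ 1/R,\ k/\phi(h)^2\},$$
and take $\eta,\eta_1$ from Lemma 2. Fix an integer $j\ge1$ such that $J:=\lambda+j\phi(h)^2\ge1/\eta_1$, and let $t_0=jk$.

**Step 1.** We show that (2) holds at time $t_0$ with probability bounded away from zero. With probability at least $\frac34$, we have $|W_0|\le2R\sqrt n$. On that event, consider any bounded set of inputs $(x_t,\varepsilon_t)_{t\le t_0}$. The quantities $B$, $1-\omega$, $A^{-1}W$ and $\hat\gamma-\gamma$ are then uniformly $O(n^{-1/2})$. As $n\to\infty$, the first $t_0$ steps therefore converge uniformly to the continuous recursion
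$$S'=S+v^2xx^\top,\qquad M'=M+vx(\varepsilon+vg^\top x),\qquad v=\phi\Big(\frac{x^\top S^{-1}M}{1+\gamma^\top x}\Big),$$
started from $S_0=\lambda I$ and $M_0=\lambda g_0$.

In this recursion, let $x_t$ cycle $j$ times through $e_1,\dots,e_k$, so that $S$ stays diagonal. During the first $j-1$ cycles, choose $\varepsilon$ so that $\varepsilon+vg^\top x=vh$. This keeps $\hat g=g_0$. At step $i$ of the last cycle, choose $\varepsilon$ to make the $i$th coordinate of $M$ zero. This is possible because $v\ne0$, and it leaves the other coordinates of $\hat g$ unchanged.

At the end, $M=0$ and
$$S_{ii}=\lambda+j\,\phi\big(h/(1+\gamma^\top e_i)\big)^2 .$$
If $\gamma_0\le\eta$ is small enough, then $\|S-JI\|\le\eta J/2$. Also $|F|\le jk\le LJ$ for all inputs. By continuity, (2) holds for all large $n$ on a fixed bounded neighborhood of these inputs. The features and the noise have full support, so this neighborhood has positive probability.

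**Step 2.** Let $N=\lfloor(T-t_0)\wedge\eta_1n^s\rfloor$. By Lemma 2, $\sum v_t^2\le\eta\delta^{-2}$ over the next $N$ periods, with conditional probability at least $\frac12$. For large $N$, the law of large numbers gives $\sum v^*(x_t)^2\ge cN\delta^2$ with probability at least $\frac34$. On the intersection of these events,
$$\sum(v_t-v^*(x_t))^2\ge\tfrac c2N\delta^2-\eta\delta^{-2}.$$
This proves the theorem for large $T_0$. ∎

### C.2. Proof of Theorem 3

We may assume that $T$ is large. Put $\ell=\log T$ and $s=\max\{4-k,0\}/3$. In part (b), the error bounds and the threshold for $T$ may depend on $\delta$.

Since $T\le n$, we have $cnI\preceq A\preceq CnI$ and $|F|\le n$. It follows that $|B|\asymp|F|/n$, $|z|\le C$ and $\omega=1-O(1/n)$.

**Step 1. Information and estimation error.** If $|\hat\gamma|\le\frac14$, then for every unit vector $e$,
$$\mathbb E_t(e^\top z)^2\ge c\big[(|\hat g|\wedge1)^2+|B^\top e|^2\big]. \tag{7}$$
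To prove this, let $\varphi(x)=v(x)/(1-v(x))$. Adding the values of $e^\top z/(1-v)$ at $x$ and at $-x$ gives $(\varphi(x)-\varphi(-x))e^\top x$. The two values of $\varphi$ have opposite signs, so (3) and (5) give the first term in (7). The second term follows from the first and $|e^\top Bx|\le2(|e^\top z|+|v|)$.

Define $Q_t=\sum_{j<t}(|\hat g_j|\wedge1)^2$. We claim that, with probability at least $1-3/T$, the following hold for all $t\le T$:
$$\|(\hat g_t-g,\hat\gamma_t-\gamma)\|_{G_t}^2\le C\ell,\qquad \lambda_{\min}(S_t)\ge cQ_t-C\ell . \tag{8}$$

For the first inequality, let $X_j=(v_jx_j,(1-v_j)x_j)$. The normal equations read
$$G_t(\hat g_t-g,\hat\gamma_t-\gamma)=(\lambda(g_0-g),W_0)+\sum_{j\le t}X_j\varepsilon_j .$$
The first term has squared $G_0^{-1}$-norm $\lambda|g_0-g|^2+R^2\chi_k^2$, which is $O(\ell)$ with probability at least $1-1/T$. For the second term we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable regressors and $R$-sub-Gaussian noise, it states that with probability at least $1-1/T$, for all $t$,
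$$\Big\|\sum_{j\le t}X_j\varepsilon_j\Big\|_{G_t^{-1}}^2\le2R^2\log\big(T\sqrt{\det G_t/\det G_0}\big).$$
The right side is $O(\ell)$ for $t\le T$.

For the second inequality, note that $\exp\big(\sum_j(\frac12\mathbb E_{j-1}\Xi_j-\Xi_j)\big)$ is a supermartingale for any adapted $\Xi_j\in[0,1]$. Apply the maximal inequality with $\Xi=\omega(e^\top z)^2/C$, for each $e$ in a $1/T$-net of the sphere. The net has at most $(3T)^k$ points, and the discretization error is $O(1)$. The first inequality in (8) ensures $|\hat\gamma|\le\frac14$, so (7) applies and proves the claim.

The squared norm in (8) equals $\|\hat g-g\|_S^2+W^\top A^{-1}W$, and $G_t\succeq G_0$. Hence (8) implies
$$|\hat\gamma-\gamma|^2+|A^{-1}W|^2\le\frac{C\ell}n,\qquad |\mu|\le C,\qquad |\hat g_t-g|^2\le\frac{C\ell}{Q_t}\ \text{ if }Q_t\ge C\ell . \tag{9}$$

**Step 2. Reduction to an escape time.** Let $J=C_0\ell(\sqrt T\wedge\delta^{-2})$. Choose $C_0$ so that, under (8), the inequality $Q_t\ge J$ implies
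$$|\hat g_t-g|^2\le\tfrac14\max\{\delta^2,T^{-1/2}\}.$$
Let $\tau$ be the first $t$ such that $Q_t\ge J$, or (8) fails, or $t=T$.

Suppose (8) always holds. By (3), the first $\tau$ periods cost at most $C(J+\delta^2\tau)$. If $\delta\le T^{-1/4}$, the remaining periods cost $O(\sqrt T)$. Otherwise $|\hat g_t|\ge\delta/2$ for $t\ge\tau$, so $Q_t\ge J+(t-\tau)\delta^2/4$. By (3) and (9), the remaining periods then cost $O(\ell^2/\delta^2)$. The failure of (8) contributes $O(1)$ in expectation. Therefore
$$\mathrm{Reg}(T)\le C\big(J\ell+\delta^2\,\mathbb E\tau\big). \tag{10}$$

**Step 3. Error terms.** Let $\eta>0$ be a small constant and $K\ge1$ a large constant, both fixed in Step 4. Define
$$(\Lambda,\chi_t)=\begin{cases}(1,\ \mathbf 1\{|\hat g_t|>\eta\}),&k\ge5,\\ (J^2,\ |\hat g_t|^2\wedge1),&k\le4,\end{cases}$$
and
$$\kappa=\frac{KJ\Lambda}n,\qquad \mathcal E_t=\mathbb E_t\mu^2+\kappa^2+\frac\ell n+\chi_t .$$
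For large $T$ we have $J\ge\lambda$, and $\kappa$ is as small as we wish. We claim that
$$\mathbb E\sum_{t<\tau}\mathcal E_t\le C\ell^2 . \tag{11}$$

First, $\mu^2\le2\delta^2|z|^2+C\ell/n$. Moreover $\delta^2J\le C\ell$, and
$$\sum_{t<\tau}|z|^2\le2\operatorname{tr}(S_\tau-\lambda I)\le2\operatorname{tr}(V_\tau-\lambda I)\le CJ .$$

Second, $T\kappa^2\le C\ell^2$. For $k\ge5$ this follows from $J\le C\ell\sqrt T$, and for $k\le4$ it follows from $J\le C\ell$.

Third, $\sum_{t<\tau}\chi_t\le C\ell$. If $k\le4$ or $\delta>\eta/2$, this follows from $Q_\tau\le J+1\le C\ell$. In the remaining case, (9) shows that $|\hat g_t|>\eta$ forces $Q_t\le C\ell$, and each such period adds at least $\eta^2$ to $Q$. This proves (11).

**Step 4. Drift away from the trap.** Let
$$Y=(M,\kappa F),\qquad \xi=\frac{|\hat g|+|B|}{|Y|},\qquad X=f_s(Y'/|Y|).$$
These are well defined, since $M_0\ne0$ and Gaussian steps keep $M\ne0$ almost surely. For $t<\tau$ we have $\lambda I\preceq S\preceq CJI$ and $|B|\asymp\kappa|F|/(KJ\Lambda)$. Hence
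$$\frac c{KJ\Lambda}\le\xi\le\frac C\lambda . \tag{12}$$
We prove that, for $t<\tau$,
$$\mathbb E_tX\ge c\,\xi^2/\Lambda-C\Lambda\mathcal E_t,\qquad \mathbb E_tX^2\le C\xi^2 . \tag{13}$$

By Lemma 1, $Y'/|Y|=y+aZ+b$, where $y=Y/|Y|$ and
$$a=\frac{(R\omega z,\,0)}{|Y|},\qquad b=\frac{(\omega z\mu,\ \kappa v(1-v)xx^\top)}{|Y|}.$$
Thus $|a|+|b|\le C\xi$ and $\mathbb E_t|b|\le C\xi\sqrt{\mathcal E_t}$. For large $\lambda_0$, Lemma 3 applies and gives the second bound in (13). If $|\hat g|>\eta$, then $\mathcal E_t\ge\eta^2$, so the first bound follows from the second. We may therefore assume $|\hat g|\le\eta$.

*Case 1: $|M|\le|Y|/2$.* Here $q(a)\ge|a|^2/2$. Summing (7) over an orthonormal basis gives $\mathbb E_t|a|^2\ge c\xi^2$. By Lemma 3 with $j=2$,
$$\mathbb E_tX\ge c\xi^2-C\xi^3-C\xi\sqrt{\mathcal E_t}.$$
This implies (13) for large $\lambda_0$.

*Case 2: $|M|>|Y|/2$.* Here $|\hat g|\ge c|Y|/J$, and so $|B|\le C|\hat g|/(K\Lambda)$. Let $u=R\hat g/(2|Y|)$. Then $|u|\asymp\xi\ge c/J$. By (3),
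$$\big|a-((u^\top x)x,0)\big|\le C\xi\Big(\vartheta+\frac1{K\Lambda}\Big),\qquad \vartheta:=|\hat g|+|\hat\gamma|+\frac1n .$$
Let $i=2$ if $k\ge5$, and $i=4$ if $k\le4$. The term $y^\top aZ$ has mean zero. Lemma 3 with $j=4$ and Lemma 4 therefore give
$$\mathbb E_tX\ge c\xi^i-C\xi^5-C\xi^2\Big(\vartheta+\frac1{K\Lambda}\Big)-C\xi\sqrt{\mathcal E_t}.$$
Note that $\xi^i\ge c\xi^2/\Lambda$. For large $\lambda_0$ and $K$, the first term absorbs $C\xi^5$ and $C\xi^2/(K\Lambda)$.

If $k\ge5$, it also absorbs $C\xi^2\vartheta$, provided $\eta$ and $\gamma_0$ are small. If $k\le4$, then $\gamma=0$, so (9) gives $\vartheta\le C\sqrt{\mathcal E_t}$. In both cases we are left with
$$\mathbb E_tX\ge c\xi^2/\Lambda-C\xi\sqrt{\mathcal E_t},$$
and (13) follows from the AM–GM inequality. The choices of $\eta$, $K$, $\gamma_0$ and $\lambda_0$ depend only on $k$ and $R$.

**Step 5. The case $k\ge4$.** Here $s=0$, so $X$ is the increment of $\log|Y|$. We have $|Y_0|=\lambda|g_0|$ and $\mathbb E|Y_\tau|\le CT$. Summing (13) over $t<\tau$ and using (11), (12) and Jensen's inequality, we obtain
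$$\frac{c\,\mathbb E\tau}{J^2\Lambda^3}\le C\ell+C\Lambda\ell^2 .$$
Thus $\mathbb E\tau\le CJ^2\Lambda^4\ell^2$.

For $k=4$, this is $O(\ell^{12})$, and (10) proves part (b). For $k\ge5$, we combine it with $\tau\le T$ to get $\delta^2\mathbb E\tau\le C\ell^4(\sqrt T\wedge\delta^{-2})$. Then (10) proves part (a).

**Step 6. The case $k\in\{2,3\}$.** We first show that $(M,F)$ is repelled from the origin. Let
$$\kappa_0^2=\frac{3R^2}{k+2},\qquad U=(M,\kappa_0F),\qquad \zeta=\frac{|\hat g|}{|U|}\le\frac1\lambda,\qquad \widetilde X=\log\frac{|U'|}{|U|}.$$
We claim that, for $t<\tau$,
$$\mathbb E_t\widetilde X\ge c\zeta^2-C\mathcal E_t,\qquad \mathbb E_t\widetilde X^2\le C(\zeta+1/n)^2 . \tag{14}$$

Write $U'/|U|=y+aZ+b$ as in Step 4, with $\kappa_0$ in place of $\kappa$. Since $|B|\le C|U|/n$, we have $|a|+|b|\le C(\zeta+1/n)$. Lemma 3 gives the second bound in (14), and hence also the first when $|\hat g|>\eta$.

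When $|\hat g|\le\eta$, put
$$u=\frac{\hat g}{2|U|},\qquad a_0=(R(u^\top x)x,\,0),\qquad b_0=(0,\ \kappa_0(u^\top x)xx^\top).$$
By (3), (9) and $\gamma=0$,
$$\mathbb E_t\big(|a-a_0|+|b-b_0|\big)\le C\zeta\sqrt{\mathcal E_t}+C/n .$$
Also $\mathbb E_tb_0=0$, since $b_0$ is odd in $x$. Write $y=(y_1,y_2)$. By (5) and $|xx^\top|=1$,
$$\mathbb E_t(y^\top a_0)^2\le\frac{\kappa_0^2|u|^2|y_1|^2}k,\qquad \mathbb E_t(y^\top b_0)^2\le\frac{\kappa_0^2|u|^2|y_2|^2}k .$$
For the quadratic form $q$ associated with $f_0$, it follows that
$$\mathbb E_t[q(a_0)+q(b_0)]\ge\frac{|u|^2}k\big(R^2+\kappa_0^2-2\kappa_0^2\big)=\frac{R^2(k-1)}{k(k+2)}|u|^2 .$$
Lemma 3 now yields
$$\mathbb E_t\widetilde X\ge c\zeta^2-C\zeta^3-C\zeta\sqrt{\mathcal E_t}-C/n,$$
which proves (14) for large $\lambda_0$.

Next, let $H=(|Y|/|U|)^s$. Since $\kappa\le\kappa_0$, we have $cn^{-s}\le(\kappa/\kappa_0)^s\le H\le1$. For a small constant $c_0>0$, define the potential
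$$\Phi=\log|U|+c_0H/\Lambda .$$
Since $1+sX\ge0$, we have $H'=H(1+sX)e^{-s\widetilde X}\ge H(1+sX)(1-s\widetilde X)$. Hence
$$\Phi'-\Phi\ge\Big(1-\frac{c_0sH}\Lambda\Big)\widetilde X+\frac{c_0sH}\Lambda\big(X-sX\widetilde X\big).$$
By (13), (14), and the Cauchy–Schwarz and AM–GM inequalities,
$$\mathbb E_t\big(X-sX\widetilde X\big)\ge c\xi^2/\Lambda-C\Lambda(\mathcal E_t+\zeta^2).$$
For small $c_0$, the term $c\zeta^2$ in (14) covers the resulting loss of $Cc_0\zeta^2$. Using (12), we conclude that
$$\mathbb E_t(\Phi'-\Phi)\ge\frac{cH\xi^2}{\Lambda^2}-C\mathcal E_t\ge\frac{c'n^{-s}}{J^2\Lambda^4}-C\mathcal E_t .$$
As in Step 5, $\mathbb E\Phi_\tau-\Phi_0\le C\ell$. Summing over $t<\tau$ and using (11) gives
$$\mathbb E\tau\le Cn^sJ^2\Lambda^4\ell^2\le Cn^s\ell^{12}.$$
Together with (10), this proves part (b). ∎

### C.3. Proof of the Statements in Remark 1

**Lower bound for all policies.** Let $N=\lfloor\delta^{-4}\rfloor\le T$. We may assume that the regret under $(g,0)$ is at most $\delta^{-2}$. The offline data have the same law under $(g,0)$ and $(-g,0)$. The Kullback–Leibler divergence between the two $N$-period histories is therefore at most
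$$\frac{2\delta^2}{R^2}\,\mathbb E\sum_{t\le N}v_t^2\le C\delta^2(\delta^{-2}+N\delta^2)\le C' .$$
The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$. Given $x_t$, the two optimal deviations have opposite signs and magnitude of order $|g^\top x_t|$. Applying the inequality to the sign of $v_t$ shows that the two regrets sum to at least $cN\delta^2\ge c'\delta^{-2}$.

**A policy with exploration.** During the first $\lceil\ell^2\rceil$ periods, price as if $\hat g$ were a fixed unit vector, and use that vector in the definition of $Q_t$. Price myopically afterwards. Steps 1 and 2 of Appendix C.2 apply unchanged. For fixed $\delta>0$ and large $T$, we have $Q_t\ge J$ at the end of the exploration phase. That phase costs $O(\ell^2)$, and the remaining periods cost $O(\ell^2/\delta^2)$. ∎
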